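\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cont}{2^{\aleph_0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\title{When First-Order Theories are Strongly Equivalent\\ to Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar and Ferraris proved that every propositional theory is strongly equivalent to a logic program. We determine when the same is true of a first-order theory in a countable signature, for programs that may have quantified nested expressions in bodies and heads but no auxiliary predicates. Such a program exists if and only if the theory has, over countable domains, no uncountable chain of here-and-there countermodels separated by models. When it does not exist, neither monotone aggregates nor Skolem functions help. Over finite unordered domains, with number variables and arbitrary numerical relations, a language of monotone aggregates has a program for every sentence if and only if it can express counting, and then one rule suffices. We also obtain a polynomial, vocabulary-preserving translation of propositional theories into nested programs, which Cabalar and Ferraris asked for, and show that no computable size bound holds in the first-order case.
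\end{abstract}

\section{Introduction}

The answer sets semantics was designed for rules, and was later extended to arbitrary formulas. Cabalar and Ferraris~\cite{CF07} showed that, in the propositional case, the extension adds no expressive power. Every propositional theory is \emph{strongly equivalent} to a logic program in the same vocabulary, so that either can replace the other in any context. Rules are thus a normal form for the logic of here-and-there.

Actual programs have variables, and the semantics has long been available for arbitrary first-order sentences~\cite{PV05,FLL11}. The corresponding notion of a rule~\cite{FLLLY12} is the universal closure of an implication whose body and head are built freely with $\neg$, $\wedge$, $\vee$, $\forall$ and $\exists$. Are these rules still a normal form? The sentence
\begin{equation}\label{eq:H}
H \;\eqdef\; \exists x\,\big(p(x)\wedge(q(x)\to r)\big)
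\end{equation}
is a natural test, as it is just a program of two rules under an existential quantifier.

Several reductions of first-order theories are known. Every sentence has a prenex form~\cite{PV05}, whose matrix can be turned into a program~\cite{LP07}, but this leaves~(\ref{eq:H}) as it is. Lee and Palla~\cite{LP12} translate the class of almost universal sentences, and Zhang et al.~\cite{ZZYZ11} translate all sentences over finite structures. Both translations add predicates and are designed to preserve answer sets, rather than to give strong equivalence. Heuer and Wernhard~\cite{HW24} recover programs without nested quantifiers, up to strong equivalence, from universal classical encodings. These results do not tell us which theories can be replaced by programs in their own vocabulary, or what programs lack when they cannot.

We answer both questions. Fix the ``there'' component of an interpretation and let the ``here'' component grow. Call a chain of countermodels \emph{alternating} if a model lies between any two of its members. The main result is the following:
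\begin{quote}
a first-order theory in a countable signature is strongly equivalent to a logic program if and only if all its alternating chains over countable domains are countable.
\end{quote}
Sentence~(\ref{eq:H}) fails this test. Moreover, every failure is as bad as possible. Over a countable domain, the construction in~\cite{CF07} of one rule per countermodel gives at most $\cont$ infinitary ground rules. We show that if a theory can be expressed with fewer than $\cont$ such rules over each countable domain, then it is already expressed by one first-order program over all domains. In particular, adding monotone aggregates to countable programs does not capture any further first-order theory. Adding Skolem functions does not either.

Over finite domains, on the other hand, aggregates do help, and what is needed is counting. On unordered domains, with number variables and arbitrary numerical relations, a language of monotone aggregates has a program for every sentence exactly when it can express ``at least $k$ objects satisfy $p$''. In that case every sentence is strongly equivalent to a single rule. On ordered domains, with arbitrary built-in relations and no number variables, we determine how large the bound of a cardinality constraint must be for a normal form to exist.

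The proofs also give information on the size of translations. In the propositional case, translations into nonnested programs are exponential unless atoms are added~\cite{CPV05}, and~\cite{CF07} leaves open whether a polynomial translation into nested programs exists. We obtain one. For the first-order sentences that have a program, no computable bound on its size exists.

Section~\ref{sec:prelim} gives the definitions and states the main result, which is proved in Section~\ref{sec:chain}. Section~\ref{sec:finite} treats finite domains, and Section~\ref{sec:size} the size of translations.

\section{Preliminaries}\label{sec:prelim}

We fix a countable signature $\sigma$ of predicate and function symbols, where constants count as function symbols. Throughout, ``countable'' includes ``finite''.

\subsection{Quantified logic of here-and-there}

Formulas are built from atomic formulas, equalities and $\bot$ using $\wedge,\vee,\to,\forall,\exists$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. A \emph{theory} is a set of sentences.

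A \emph{universe} $U$ is a nonempty domain $D$ together with an interpretation of the function symbols. An \emph{atom} over $U$ is an expression $p(\bar a)$, where $\bar a$ is a tuple from $D$. A set $Y$ of atoms determines a classical structure, and $Y\models F$ denotes classical satisfaction. An \emph{interpretation} over $U$ is a pair $(X,Y)$ of sets of atoms with $X\subseteq Y$.

\begin{define}[satisfaction]
An interpretation $(X,Y)$ satisfies an atom if the atom belongs to $X$. Equality is identity, and $\bot,\wedge,\vee,\forall,\exists$ have their usual clauses, with quantifiers ranging over $D$. Finally, $(X,Y)\models F\to G$ if $Y\models F\to G$ and either $(X,Y)\not\models F$ or $(X,Y)\models G$.
\end{define}

Two theories are \emph{equivalent} if they have the same models. An interpretation that is not a model is a \emph{countermodel}. We use three standard facts.

\begin{property}\label{p:pers}
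$(Y,Y)\models F$ iff $Y\models F$. If $(X,Y)\models F$ then $Y\models F$. Hence $(X,Y)\models\neg F$ iff $Y\not\models F$.
\end{property}

Satisfaction can be expressed in classical first-order logic with two copies of each predicate. Classical compactness therefore gives the second fact.

\begin{property}\label{p:comp}
Let $\Gamma,\Gamma'$ be sets of sentences. Suppose that, for all finite $\Gamma_0\subseteq\Gamma$ and $\Gamma'_0\subseteq\Gamma'$, some interpretation satisfies every member of $\Gamma_0$ and no member of $\Gamma'_0$. Then some interpretation satisfies every member of $\Gamma$ and no member of $\Gamma'$.
\end{property}

A set $Y$ is an \emph{answer set} of $T$ over $U$ if $Y$ is the only $X\subseteq Y$ with $(X,Y)\models T$. Theories $T_1,T_2$ are \emph{strongly equivalent over $U$} if, for every theory $\Delta$, possibly in a larger signature, $T_1\cup\Delta$ and $T_2\cup\Delta$ have the same answer sets over every expansion of $U$. They are \emph{strongly equivalent} if this holds for all $U$.

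\begin{property}[\cite{LPV01,LPV07}]\label{p:se}
Two theories are strongly equivalent over $U$ iff they have the same models over $U$.
\end{property}

We recall the argument for the nontrivial direction, since it applies unchanged to the extended languages used below. Let $(X,Y)$ satisfy $T_1$ but not $T_2$, and name all elements by new constants. If $Y\not\models T_2$, take $\Delta=Y$. Otherwise take $\Delta=X\cup\{A\to A' \mid A,A'\in Y-X\}$. In each case $Y$ is an answer set of exactly one of the two unions.

\subsection{Logic programs}

A \emph{nested expression} is a formula, possibly with quantifiers, in which every implication is a negation. A \emph{rule} is the universal closure of a formula $B\to C$ whose \emph{body} $B$ and \emph{head} $C$ are nested expressions. A \emph{(logic) program} is a set of rules.

We also need a more liberal notion, taken from infinitary equilibrium logic~\cite{HLPV17}. A \emph{ground rule} over $U$ is an implication $B\to C$, where $B$ and $C$ are built from atoms over $U$ by negation and by conjunctions and disjunctions of any cardinality. Each instance of a rule is equivalent over $U$ to a ground rule. The same is true of rules with built-in relations and monotone aggregates, because a monotone condition on a set is a disjunction of conjunctions of membership statements.

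\begin{define}[alternating chain]
An \emph{alternating chain} of $T$ over $U$ is a family of subsets of a fixed set $Y$ of atoms, linearly ordered by inclusion, such that
\begin{itemize}
\item $(X,Y)\not\models T$ for every member $X$, and
\item for any two members $X\subsetneq X'$ there is $Z$ with $X\subseteq Z\subseteq X'$ and $(Z,Y)\models T$.
\end{itemize}
\end{define}

Finally, a \emph{Skolem translation} of $T$ is a program $\Pi$ that may use countably many new function symbols and has the following property. For every program $\Delta$ without the new symbols, and every universe $U$ for $\sigma$ and the symbols of $\Delta$, a set $Y$ is an answer set of $T\cup\Delta$ over $U$ iff it is an answer set of $\Pi\cup\Delta$ over some expansion of $U$.

\begin{theorem}[Main result]\label{th:main}
For a first-order theory $T$ in a countable signature $\sigma$, the following are equivalent.
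\begin{enumerate}
\item[(i)] $T$ is strongly equivalent to a program in the signature $\sigma$.
\item[(ii)] Every alternating chain of $T$ over a countable universe is countable.
\item[(iii)] Over each countable universe, $T$ is strongly equivalent to a set of fewer than $\cont$ ground rules.
\item[(iv)] $T$ has a Skolem translation.
\end{enumerate}
If $T$ is finite, the program in (i) can be chosen finite.
\end{theorem}

In (iii), the ground rules may depend on the universe in any way, and need not be definable.

\section{Proving Theorem~\ref{th:main} by constructing a chain of countermodels}\label{sec:chain}

We begin with the reason why alternation is an obstacle. Markov~\cite{Mar58} used alternation along finite chains in a similar way, to count the negations in Boolean circuits.

\begin{lemma}\label{l:convex}
Let $\Pi$ be a set of ground rules equivalent to $T$ over $U$. No two members of an alternating chain of $T$ over $U$ violate the same rule of $\Pi$. More generally, if $X\subseteq Z\subseteq X'\subseteq Y$ and both $(X,Y)$ and $(X',Y)$ violate a ground rule, then so does $(Z,Y)$.
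\end{lemma}

\begin{proof}
It is enough to prove the second claim. Let the rule be $B\to C$. If $Y\not\models B\to C$, there is nothing to prove. Otherwise $(X,Y)\models B$ and $(X',Y)\not\models C$. Negated subformulas depend only on $Y$, so satisfaction of $B$ and of $C$ is monotone in the first component. Hence $(Z,Y)$ satisfies $B$ and not $C$.
\end{proof}

The substance of the theorem is the following converse.

\begin{proposition}\label{pr:chain}
Let $\Pi_T$ be the set of all rules in the signature $\sigma$ that hold in every model of $T$. If $T$ is not equivalent to $\Pi_T$, then over some countable universe there is an alternating chain of pairwise distinct sets $X_\eta$, $\eta\in\{0,1\}^\omega$. Moreover, whether a given atom belongs to $X_\eta$ depends on only finitely many digits of $\eta$.
\end{proposition}

The proof combines two methods of classical model theory: the back-and-forth extension of positive types behind Lyndon's theorem~\cite{Lyn59}, and the splitting constructions behind the definability theorems of Chang, Makkai and Reyes~\cite{Cha64,Mak64,Rey70}.

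Let $c_1,c_2,\dots$ be new constants, and put $\sigma_m=\sigma\cup\{c_1,\dots,c_m\}$. An \emph{$m$-type} is the set of all $\sigma_m$-sentences satisfied by some interpretation. A type $t'$ \emph{extends} an $m$-type $t$ if $t$ is exactly the set of $\sigma_m$-sentences in $t'$. For $m$-types $t$ and $u$, write $t\preceq u$ if every nested expression in $t$ belongs to $u$. This relation is transitive.

If $t\preceq u$, then $t$ and $u$ contain the same equalities and the same negated nested expressions. Indeed, by Property~\ref{p:pers}, for such a sentence $G$ each type contains exactly one of the nested expressions $G$ and $\neg G$.

\begin{lemma}\label{l:ext}
Let $t_1\preceq\dots\preceq t_j$ be $m$-types, and let an $(m+1)$-type $t_i'$ extending one of them be given. Then the others can be extended to $(m+1)$-types so that $t'_1\preceq\dots\preceq t'_j$.
\end{lemma}

\begin{proof}
It suffices to treat two types $t\preceq u$, and then to move outwards from position $i$. Write $c$ for $c_{m+1}$.

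Suppose that $t'$ is given. Let $G(c)$ be a conjunction of finitely many nested expressions in $t'$. The nested expression $\exists xG(x)$ belongs to $t$, and so to $u$. In an interpretation of type $u$, we can thus interpret $c$ so that $G(c)$ holds. By Property~\ref{p:comp}, some extension $u'$ of $u$ contains all nested expressions in $t'$.

Suppose that $u'$ is given. Let $G(c)$ be a disjunction of finitely many nested $\sigma_{m+1}$-sentences outside $u'$. The nested expression $\forall xG(x)$ is not in $u$, and so not in $t$. In an interpretation of type $t$, we can thus interpret $c$ so that $G(c)$ fails. By Property~\ref{p:comp}, some extension $t'$ of $t$ contains no nested expression outside $u'$.
\end{proof}

Assume now that $T$ is not equivalent to $\Pi_T$. Then some model of $\Pi_T$ is a countermodel of $T$. Let $t_*$ be its $0$-type.

\begin{lemma}\label{l:split}
For every $m$-type $t$ extending $t_*$ there is an $m$-type $u\supseteq T$ with $t\preceq u\preceq t$.
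\end{lemma}

\begin{proof}
Suppose not. Then no model of $T$ in the signature $\sigma_m$ satisfies exactly the same nested sentences as $t$. Apply Property~\ref{p:comp}, and take a conjunction and a disjunction. We obtain nested sentences $B\in t$ and $C\notin t$ such that every model of $T$ that satisfies $B$ satisfies $C$.

If $(X,Y)$ is a model of $T$, then so is $(Y,Y)$. Therefore every model of $T$ satisfies $B\to C$. The constants $c_i$ do not occur in $T$, so replacing them by universally quantified variables gives a rule of $\Pi_T$. This rule belongs to $t_*\subseteq t$, which contradicts $B\in t$ and $C\notin t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:chain}]
List as $G_0,G_1,\dots$ the formulas in the signature $\bigcup_m\sigma_m$ with at most one free variable, so that each occurs infinitely often.

At the start of stage $s$ we have a finite $\preceq$-increasing sequence of $m$-types, for some $m$. It consists of a type $t_w$ extending $t_*$ for each binary word $w$ of length $s$, in lexicographic order, and of one type between any two consecutive ones. The type between $t_w$ and $t_{w'}$ contains $T$ and is called $u_v$, where $v$ is the longest common prefix of $w$ and $w'$. For $s=0$ the sequence is just $t_*$. For $s=2$ it has the form
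\[
t_{00}\preceq u_0\preceq t_{01}\preceq u_\varepsilon\preceq t_{10}\preceq u_1\preceq t_{11}.
\]
Stage $s$ has two steps.
\begin{enumerate}
\item If $G_s(x)$ is in the current signature, visit each position of the sequence. Extend its type to the next constant $c$, so that it contains $G_s(c)$ if it contains $\exists xG_s(x)$. Then extend it to the next constant $c'$, so that it omits $G_s(c')$ if it omits $\forall xG_s(x)$. After each extension, extend the rest of the sequence by Lemma~\ref{l:ext}. Extended types keep their names.
\item Replace each $t_w$ by $t_{w0}\preceq u_w\preceq t_{w1}$, where $t_{w0}=t_{w1}=t_w$ and $u_w$ is given by Lemma~\ref{l:split}.
\end{enumerate}

For $\eta\in\{0,1\}^\omega$, let $L_\eta$ be the union of all the types named $t_w$ with $w$ a prefix of $\eta$. For a finite word $v$, let $M_v$ be the union of all the types named $u_v$. Call these sets \emph{limits}. The restriction of a limit to any $\sigma_m$ is a type. By step~1, a limit contains $\exists xG(x)$ iff it contains $G(\tau)$ for some ground term $\tau$, and it contains $\forall xG(x)$ iff it contains $G(\tau)$ for all $\tau$.

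From some stage on, the approximations to any two limits occur in the same sequence. Hence all limits contain the same equalities and the same sentences $\neg\neg p(\bar\tau)$. Let $U$ be the countable universe of ground terms modulo these equalities. For a limit $L$, put
\[
X_L\eqdef\{p(\bar\tau)\mid p(\bar\tau)\in L\},\qquad
Y\eqdef\{p(\bar\tau)\mid \neg\neg p(\bar\tau)\in L\}.
\]
These sets are well defined modulo the equalities, $X_L\subseteq Y$, and $Y$ does not depend on $L$. We claim that, for every sentence $F$,
\begin{equation}\label{eq:truth}
Y\models F \text{ iff } \neg\neg F\in L,
\qquad\qquad
(X_L,Y)\models F\text{ iff }F\in L.
\end{equation}
Both parts are proved by induction on $F$, using that $L$ agrees with an actual interpretation on any finite set of sentences.

For the first part, Property~\ref{p:pers} shows that the condition $\neg\neg F\in L$ obeys the classical truth tables. It also shows that $\neg\neg$ commutes with both quantifiers, so the quantifier cases follow from step~1 applied to $\neg\neg G(x)$. For the second part, the quantifier cases follow directly from step~1. The only other case that is not immediate is implication. We have $F\to G\in L$ iff $\neg\neg(F\to G)\in L$ and either $F\notin L$ or $G\in L$. By the first part and the induction hypothesis, this says that $(X_L,Y)\models F\to G$.

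Write $X_\eta$ for $X_{L_\eta}$ and $Z_v$ for $X_{M_v}$. By~(\ref{eq:truth}), $(Z_v,Y)$ is a model of $T$. The interpretation $(X_\eta,Y)$ is a countermodel, since its $0$-type is $t_*$. Let $\eta$ precede $\eta'$ lexicographically, and let $v$ be their longest common prefix. At every stage $s>|v|$, the type $u_v$ lies between the approximations to $L_\eta$ and $L_{\eta'}$. Atomic sentences are nested expressions, so
\[
X_\eta\subseteq Z_v\subseteq X_{\eta'}.
\]
Both inclusions are strict, because a model differs from a countermodel. Finally, the membership of an atom in $X_\eta$ is decided as soon as the constants in a sentence denoting it have been introduced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Property~\ref{p:se}, we may speak of equivalence instead of strong equivalence. Assume (i). A program in the signature $\sigma$ has countably many instances over a countable universe. This gives (iii) and, by Lemma~\ref{l:convex}, also (ii). The program itself witnesses (iv). If $T$ is finite, Property~\ref{p:comp} shows that a finite subset of the program entails $T$, and this subset is equivalent to $T$.

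Assume that (i) fails. Then Proposition~\ref{pr:chain} gives an alternating chain of cardinality $\cont$ over a countable universe. So (ii) fails, and (iii) fails by Lemma~\ref{l:convex}.

It remains to refute (iv). We keep $U,Y,X_\eta,Z_v$ from the last proof, including the constants $c_i$, which we may take to differ from the new symbols of any given translation. Give the subsets of $Y$ the product topology. For every closed family $K$ containing $Y$, there is a program $\Delta_K$ such that $(X,Y)\models\Delta_K$ iff $X\in K$. To see this, choose for each $X\notin K$ finite sets $I\subseteq X$ and $J\subseteq Y-X$ such that no member of $K$ contains $I$ and avoids $J$. Then take the rules $\bigwedge I\to\bigvee J$.

Suppose that $\Pi$ is a Skolem translation. The map $\eta\mapsto X_\eta$ is continuous, so $K=\{X_\eta\mid\eta\in\{0,1\}^\omega\}\cup\{Y\}$ is compact, and hence closed. By Property~\ref{p:pers} we have $Y\models T$. Thus all $X_\eta$ differ from $Y$, and $Y$ is an answer set of $T\cup\Delta_K$. It is then an answer set of $\Pi\cup\Delta_K$ over some expansion $U'$ of $U$.

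Over $U'$, every $(X_\eta,Y)$ violates one of the countably many instances of $\Pi$. Two of them violate the same instance, so by Lemma~\ref{l:convex} some $(Z_v,Y)$ violates $\Pi$. Put $K'=\{Z_v,Y\}$. Then $Y$ is an answer set of $\Pi\cup\Delta_{K'}$ over $U'$. It is not an answer set of $T\cup\Delta_{K'}$ over $U$, since $Z_v\subsetneq Y$ and $(Z_v,Y)\models T$. This is a contradiction.
\end{proof}

As an illustration, consider the sentence $H$ of~(\ref{eq:H}). Let $Y_D$ be the set of all atoms over a domain $D$. For $P,Q\subseteq D$, let
\[
X_{P,Q}\eqdef\{p(a)\mid a\in P\}\cup\{q(a)\mid a\in Q\}.
\]
Then $(X_{P,Q},Y_D)\models H$ iff $P\not\subseteq Q$. So every $X_{P,P}$ gives a countermodel, and for $P\subsetneq P'$ the set $X_{P',P}$ gives a model between $X_{P,P}$ and $X_{P',P'}$. Take $D=\mathbb{Q}$ and let $P$ range over the Dedekind cuts. We obtain an uncountable alternating chain, so $H$ is not strongly equivalent to any program. With Lemma~\ref{l:convex}, the same observation gives a fact that we will use for finite domains.

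\begin{lemma}\label{l:anti}
Let $\Pi$ be a set of ground rules equivalent to $H$ over $D$. For $\rho\in\Pi$, put $\cP_\rho=\{P\subseteq D\mid (X_{P,P},Y_D)\not\models\rho\}$. Each $\cP_\rho$ is an antichain under inclusion, and every subset of $D$ belongs to some $\cP_\rho$.
\end{lemma}

Since $Y_D\models H$, the set $Y_D$ satisfies each $\rho$ classically. Hence $P\in\cP_\rho$ iff $(X_{P,P},Y_D)$ satisfies the body of $\rho$ and not its head.

\section{Normal forms over finite domains}\label{sec:finite}

Over a finite domain, finitely many ground rules suffice for any sentence. The question is now which language can describe them by one finite program for all domain sizes. In this section, a program for a sentence may use the symbols of that sentence and the built-in devices that we specify, and nothing else. A \emph{built-in} relation has a fixed meaning, independent of $X$ and $Y$.

\subsection{Unordered domains}

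Add a second sort of variables, ranging over $\mathbb{N}$. Every relation on numbers is available as a built-in relation, and it may depend on the size of the domain. The predicates of the signature still take domain elements as arguments.

\begin{define}[aggregate]
A \emph{monotone aggregate} $\alpha$ assigns to each finite domain $D$ a set $\alpha_D$ of tuples $(R_1,\dots,R_j)$ of relations over $D$ and $\mathbb{N}$, of fixed arities and sorts. We require that $\alpha_D$ be closed under enlarging the relations, and that every bijection from $D$ to $D'$ map $\alpha_D$ onto $\alpha_{D'}$.
\end{define}

For a set $\cA$ of monotone aggregates, \emph{$\cA$-expressions} are formed like nested expressions, with both sorts of variables, built-in relations, and the additional constructs
\[
\alpha\,\bar z_1,\dots,\bar z_j\,(G_1,\dots,G_j)\qquad(\alpha\in\cA).
\]
Such a construct is satisfied by $(X,Y)$ if the relations $R_i=\{\bar z_i\mid (X,Y)\models G_i\}$ form a tuple in $\alpha_D$. The notions of $\cA$-rule and $\cA$-program are as before. Their instances are equivalent to ground rules.

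We say that $\cA$ \emph{counts} if there is an $\cA$-expression in the signature $\{p\}$, with one free variable $k$, that holds in an interpretation $(X,Y)$ over a finite domain iff $X$ contains at least $k$ atoms $p(a)$. Substituting an $\cA$-expression $G(x)$ for $p(x)$ in it gives an $\cA$-expression that we write as $\#\{x:G\}\ge k$.

\begin{theorem}\label{th:count}
For every set $\cA$ of monotone aggregates, the following are equivalent, where strong equivalence is taken over all finite universes.
\begin{enumerate}
\item[(i)] Every first-order sentence is strongly equivalent to a single $\cA$-rule.
\item[(ii)] The sentence $H$ is strongly equivalent to a finite $\cA$-program.
\item[(iii)] $\cA$ counts.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{l:tuples}
If $\cA$ counts, then $\#\{\bar x:G\}\ge k$ is expressible by an $\cA$-expression, for every $\cA$-expression $G$ and every tuple $\bar x$ of domain variables.
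\end{lemma}

\begin{proof}
For the empty tuple, use $k=0\vee(k=1\wedge G)$. For longer tuples we use induction. If $R\subseteq D\times D^j$ has sections $R_a$, then $|R|=\sum_{i\ge1}|\{a: |R_a|\ge i\}|$. So $\#\{x,\bar y:G\}\ge k$ is expressed by
\[
\exists e\,\Big(\mathit{Sum}(e,k)\wedge\forall i\,m\,\big(\neg \mathit{Entry}(e,i,m)\vee\#\{x:\#\{\bar y:G\}\ge i\}\ge m\big)\Big).
\]
Here $\mathit{Sum}(e,k)$ says that $e$ codes a finite sequence $m_1,m_2,\dots$ with sum $k$, and $\mathit{Entry}(e,i,m)$ says that this sequence has an $i$-th entry, equal to $m$.
\end{proof}

Assume that $\cA$ counts, and let $F$ be a sentence whose signature has the predicates $p_1,\dots,p_j$. The expression
\[
N(k)\eqdef\exists k_1\dots k_j\,\Big(k_1+\dots+k_j=k\wedge\bigwedge_i\#\{\bar x:p_i(\bar x)\}\ge k_i\Big)
\]
says that $|X|\ge k$. For an atomic formula $A=p_i(\bar\tau)$, obtain $N_A(k)$ from $N(k)$ by replacing $p_i(\bar x)$ with $p_i(\bar x)\wedge\neg(\bar x=\bar\tau)$, where the variables $\bar x$ are fresh. It says that $|X-\{A\}|\ge k$. When $|X|=k$, this holds exactly if $A\notin X$. This way of expressing a complement monotonically is due to Berkowitz~\cite{Ber82}. It was applied to monotone sequents in~\cite{AGP02}.

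For each subformula $G$ of $F$ we define $\cA$-expressions $G^+$ and $G^-$, with the additional free variable $k$. In the table, $E$ is an equality or $\bot$. The nested expression $\widehat G$ is obtained from $G$ by rewriting each implication $G_1\to G_2$ as $\neg G_1\vee G_2$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
G & G^+ & G^-\\ \hline
A & A & N_A(k)\\
E & E & \neg E\\
G_1\wedge G_2 & G_1^+\wedge G_2^+ & G_1^-\vee G_2^-\\
G_1\vee G_2 & G_1^+\vee G_2^+ & G_1^-\wedge G_2^-\\
G_1\to G_2 & (G_1^-\vee G_2^+)\wedge\neg\neg\widehat G & (G_1^+\wedge G_2^-)\vee\neg\widehat G\\
\forall x\,G_1 & \forall x\,G_1^+ & \exists x\,G_1^-\\
\exists x\,G_1 & \exists x\,G_1^+ & \forall x\,G_1^-
\end{array}
\]

\begin{lemma}\label{l:rule}
Over finite universes, $F$ is equivalent to the rule
\begin{equation}\label{eq:rule}
\forall k\,\big(N(k)\wedge F^-\to N(k+1)\big).
\end{equation}
\end{lemma}

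\begin{proof}
Suppose that $|X|=k$. By induction on $G$, the interpretation $(X,Y)$ satisfies $G^+$ iff it satisfies $G$, and it satisfies $G^-$ iff it does not satisfy $G$. The atomic case was noted above. The case of implication follows from Property~\ref{p:pers}, as $\widehat G$ is classically equivalent to $G$. The other cases are immediate.

Consequently, $(X,Y)$ satisfies the body but not the head of the $k$-th instance of~(\ref{eq:rule}) iff $|X|=k$ and $(X,Y)\not\models F$. The same applies to $(Y,Y)$. So $(X,Y)$ satisfies~(\ref{eq:rule}) iff both $(X,Y)$ and $(Y,Y)$ satisfy $F$. By Property~\ref{p:pers}, the second condition follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
Lemma~\ref{l:rule} shows that (iii) implies (i), and (i) trivially implies (ii). Assume (ii), and let the rules of the program be $\forall\bar x\,\bar m\,(B_i\to C_i)$, with domain variables $\bar x$ and number variables $\bar m$.

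In $B_i$, replace by $\top$ every atomic formula with predicate $p$, $q$ or $r$ that is in the scope of a negation. In the remaining places, replace $q$ by $p$ and $r$ by $\bot$. Call the result $B_i'$. For any $(X,Y)$ in the signature $\{p\}$, with $P=\{a\mid p(a)\in X\}$, we have
\[
(X,Y)\models B_i'(\bar a,\bar m)\quad\text{iff}\quad(X_{P,P},Y_D)\models B_i(\bar a,\bar m).
\]
When this holds, we say that $P$ satisfies $B'_i(\bar a,\bar m)$. This condition is monotone in $P$, and it is invariant under permutations of $D$ applied to both $P$ and $\bar a$.

For each $n\ge1$ and $0\le k\le n$, fix a domain $D$ of size $n$ and a subset $P_0$ of size $k$. By Lemma~\ref{l:anti}, we can choose an instance $\rho$, given by $i,\bar a,\bar m$, with $P_0\in\cP_\rho$. Then $P_0$ satisfies $B_i'(\bar a,\bar m)$. No proper subset of $P_0$ does, for it would also falsify the head, and so belong to the antichain $\cP_\rho$.

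Let $\theta(\bar x)$ be the conjunction of the equalities and inequalities that hold between the components of $\bar a$, and let $I=\{l\mid a_l\in P_0\}$. There are only finitely many possible triples $\pi=(i,\theta,I)$, over all $n$ and $k$. For each of them, define
\[
S_\pi(\bar m)\eqdef\exists\bar x\,\Big(\theta(\bar x)\wedge\bigwedge_{l\in I}p(x_l)\wedge B_i''(\bar x,\bar m)\Big),
\]
where $B_i''$ is obtained from $B_i'$ by replacing each $p(y)$ with $p(y)\wedge\bigwedge_{l\notin I}y\ne x_l$. We claim that, for the chosen $\pi$ and $\bar m$, a set $P\subseteq D$ satisfies $S_\pi(\bar m)$ iff $|P|\ge k$.

If $|P|\ge k$, take a permutation $g$ of $D$ with $g(P_0)\subseteq P$. Removing from $P$ the elements $g(a_l)$, $l\notin I$, leaves a superset of $g(P_0)$. So $g(\bar a)$ is a witness for $S_\pi(\bar m)$.

Conversely, suppose that $\bar a'$ is a witness and that $|P|<k$. The set $P'=P-\{a'_l\mid l\notin I\}$ satisfies $B_i'(\bar a',\bar m)$. It contains $a_l'$ iff $l\in I$, and $\bar a'$ has the same equalities as $\bar a$. Hence $P'$ has fewer elements outside $\bar a'$ than $P_0$ has outside $\bar a$. Some permutation therefore sends $\bar a'$ to $\bar a$ and $P'$ to a proper subset of $P_0$. This subset satisfies $B_i'(\bar a,\bar m)$, a contradiction. The claim follows, and by invariance it holds for every domain of size $n$.

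Let the built-in relation $R_\pi(k,\bar m)$ hold, on domains of size $n$, iff $k\le n$ and $\pi,\bar m$ were chosen for $n$ and $k$. Then $\bigvee_\pi\exists\bar m\,(R_\pi(k,\bar m)\wedge S_\pi(\bar m))$ shows that $\cA$ counts.
\end{proof}

For example, rule~(\ref{eq:rule}) for the sentence $H$ is
\[
\forall k\,\Big(N(k)\wedge\forall x\,\big(N_{p(x)}(k)\vee(q(x)\wedge N_r(k))\vee\neg(\neg q(x)\vee r)\big)\to N(k+1)\Big).
\]
If the language has the usual counting aggregate over tuples, the coding in Lemma~\ref{l:tuples} is not needed, and the only arithmetic in~(\ref{eq:rule}) is addition.

\subsection{Ordered domains}

The last proof used the symmetry of the domain, which disappears when programs can compare elements. We now take the domain to be $\{0,\dots,n-1\}$ and allow arbitrary built-in relations on it, including order and arithmetic. There are no number variables, so that groundings have polynomial size.

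Fix a function $b$ with $1\le b(n)\le n/2$ for all large $n$. A \emph{$b$-program} is a program whose nested expressions may contain built-in relations and cardinality constraints $\#\{x:G\}\ge b(n)$, nested in any way. For $b=1$, these constraints are just existential quantifiers.

\begin{theorem}\label{th:ord}
The following are equivalent, where strong equivalence is taken over all sufficiently large finite universes, and the built-in relations may be chosen for each sentence.
\begin{enumerate}
\item[(i)] Every first-order sentence is strongly equivalent to a $b$-program with one rule.
\item[(ii)] The sentence $H$ is strongly equivalent to a finite $b$-program.
\item[(iii)] For some $\epsilon>0$, we have $b(n)\ge n^\epsilon$ for all large $n$.
\end{enumerate}
\end{theorem}

For the lower bound we apply the polynomial method of Razborov and Smolensky~\cite{Raz87,Smo87} to the antichains of Lemma~\ref{l:anti}. We identify subsets of the domain with points of $\mathbb{F}_2^n$.

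\begin{lemma}\label{l:poly}
Let $\cP\subseteq\mathbb{F}_2^n$ be an antichain. Let $g$ be a polynomial over $\mathbb{F}_2$ of degree at most $d$, where $d+1\le\sqrt n/4$. If $E$ is the set of points where $g$ differs from the indicator function of $\cP$, then $|\cP|\le5|E|$.
\end{lemma}

\begin{proof}
Let $W=\cP-E$, and let $V$ be the space of polynomial functions of degree at most $e=\lceil n/2\rceil-d-1$. Take $P\in W$ and $f\in V$. Either the subsets or the supersets of $P$ form a subcube of dimension at least $\lceil n/2\rceil$. This exceeds the degree of $fg$, so the values of $fg$ on that subcube sum to zero. Since $\cP$ is an antichain, $g$ vanishes on the subcube outside $E\cup\{P\}$, and $g(P)=1$. Hence every $f\in V$ that vanishes on $E$ vanishes on $W$. The restriction of $V$ to $W$ therefore has dimension at most $|E|$.

We now bound this dimension from below; the bound is a known one (see~\cite{NW15}). Every function on a Hamming ball of radius $e$ is the restriction of a member of $V$. For the ball centred at $0$ this holds because the evaluation matrix of the monomials is triangular, and $V$ is invariant under translations. Each ball has at least $2^{n-1}-(d+1)2^n/\sqrt n\ge2^n/4$ points. By averaging over centres, some ball contains at least $|W|/4$ points of $W$. Thus $|W|/4\le|E|$, and $|\cP|\le|W|+|E|\le5|E|$.
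\end{proof}

\begin{proposition}\label{pr:lower}
Suppose that a $b$-program with $\ell$ symbols is equivalent to $H$ over a domain of size $n\ge2$, where $b(n)\ge1$. Put $\lambda=\lceil\log_2(6\ell^2n^{2\ell})\rceil$. Then
\[
\big(4\,b(n)^3\lambda\big)^\ell+1>\sqrt n/4.
\]
\end{proposition}

\begin{proof}
The program has at most $\ell n^\ell$ instances. By Lemma~\ref{l:anti}, some antichain $\cP_\rho$ has at least $2^n/(\ell n^\ell)$ members. Unfold the condition that $(X_{P,P},Y_D)$ satisfies the body of $\rho$ and not its head. Built-in relations and negated subformulas become constants. We get a circuit for $\cP_\rho$ which, apart from Boolean complements, has at most $\ell n^\ell$ gates and depth at most $\ell$. By De Morgan's laws, we may assume that each gate tests whether at least $j$ of its inputs are true, with $j\in\{1,b(n)\}$.

We approximate such a gate by a random polynomial. Distribute its inputs independently and uniformly among $2j^2$ groups. For each group take $1-\prod_{i=1}^{j+1}(1-L_i)$, where the $L_i$ are sums of independent random subsets of the group. This is $0$ if the group has no true input, and otherwise it is $1$ with probability $1-2^{-j-1}$. To these $2j^2$ values apply the multilinear polynomial for ``at least $j$ are $1$''.

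The result has degree at most $2j^2(j+1)\le4j^3$, and it is $0$ if fewer than $j$ inputs are true. Otherwise, fix $j$ true inputs. Two of them share a group with probability at most $1/4$, and one of their groups gives $0$ with probability at most $j2^{-j-1}\le1/4$. So the result is $1$ with probability at least $1/2$. The disjunction of $\lambda$ independent copies has degree at most $4j^3\lambda$, and errs on each input with probability at most $2^{-\lambda}$.

Compose these polynomials along the circuit. The degree is at most $(4b(n)^3\lambda)^\ell$, and the error probability at each point is at most $\ell n^\ell2^{-\lambda}\le1/(6\ell n^\ell)$. For some outcome, the error set has at most $|\cP_\rho|/6$ points. If the stated inequality failed, this would contradict Lemma~\ref{l:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ord}]
Clearly (i) implies (ii). For fixed $\ell$ we have $\lambda=O(\log n)$, so Proposition~\ref{pr:lower} shows that (ii) implies (iii), with $\epsilon=1/(7\ell)$.

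Assume (iii). For a given sentence, the number $M$ of atoms is polynomial in $n$, so the numbers up to $M+1$ can be coded by tuples of elements of a fixed length. By the proof of Lemma~\ref{l:rule}, it suffices to express $N(k)$. The expressions $N_A(k)$ are then obtained by substitution, as before.

Leighton's Columnsort~\cite{Lei85} sorts $hw$ items, where $w$ divides $h$ and $h\ge2(w-1)^2$, in four rounds. Each round sorts fixed disjoint blocks of at most $h$ items, and fixed permutations are applied between rounds. Take $w=\lceil M^{1/3}\rceil$ and $h=2w^2$, and pad with zeros. This sorts $M$ bits using blocks of size $O(M^{2/3})$. Applying the construction to the blocks themselves, a constant number of times, we sort $M$ bits in a constant number of rounds with blocks of size at most $n^\epsilon\le b(n)$, for large $n$.

Each output of a block says that at least $i$ of its inputs are true, for some $1\le i\le b(n)$. After adding $b(n)-i$ true inputs, it says that at least $b(n)$ out of at most $2b(n)\le n$ inputs are true. Index these inputs by elements $x$, and the outputs of each round by tuples $\bar z$. Define
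\begin{align*}
G_0(\bar z)&\eqdef\textstyle\bigvee_i\exists\bar x\,\big(\mathit{In}_i(\bar z,\bar x)\wedge p_i(\bar x)\big),\\
G_{j+1}(\bar z)&\eqdef\#\big\{x:\mathit{One}_j(\bar z,x)\vee\exists\bar z'\,(\mathit{Wire}_j(\bar z,x,\bar z')\wedge G_j(\bar z'))\big\}\ge b(n).
\end{align*}
The built-in relations $\mathit{In}_i$ assign atoms to the initial positions, $\mathit{One}_j$ marks the added true inputs, and $\mathit{Wire}_j$ describes the connections. For $1\le k\le M$, the condition $|X|\ge k$ is the $k$-th largest output of the last round, which one more built-in relation selects. For $k=0$ and $k>M$ the condition is constant.
\end{proof}

\section{Size of translations}\label{sec:size}

The propositional case of Lemma~\ref{l:rule} answers the question at the end of~\cite{CF07}.

\begin{corollary}\label{c:poly}
Every finite propositional theory can be transformed in polynomial time into a strongly equivalent program with nested expressions and no new atoms. A formula with $n$ atoms yields $n+1$ rules.
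\end{corollary}

\begin{proof}
Sorting networks with $n$ inputs and depth $O(\log n)$ can be constructed in polynomial time~\cite{AKS83}. On bits, a comparator computes a conjunction and a disjunction. Unfolding the network gives formulas of polynomial size in $\wedge,\vee,\top,\bot$ for all the conditions ``at least $k$ of these atoms hold''. Use them for $N(k)$ and $N_A(k)$, and replace each formula $F$ by the instances of~(\ref{eq:rule}) for $k=0,\dots,n$. The expression $F^-$ consists of at most $|F|$ expressions $N_A(k)$ and $O(|F|^2)$ other symbols.
\end{proof}

Nothing of this kind holds for the programs given by Theorem~\ref{th:main}.

\begin{theorem}\label{th:undec}
It is undecidable whether a first-order sentence, in a signature given with the input, is strongly equivalent to a program in that signature. Among the sentences that are, no computable function of the sentence bounds the length of a shortest such program.
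\end{theorem}

\begin{proof}
By the standard encoding of computations along a linear order, we can compute from a Turing machine $M$ a relational sentence $\psi_M$ with the following classical models. If $M$ does not halt, then $\psi_M$ has a countably infinite model. If $M$ halts after $m$ steps, then $\psi_M$ has no infinite model, but has a model of size at least $m$. We may assume that $p,q,r$ do not occur in $\psi_M$. Put $F_M=H\wedge\neg\neg\psi_M$.

Suppose that $M$ does not halt. Take a model of $\psi_M$ with domain $\mathbb{Q}$, and add its atoms to all the sets in the example of Section~\ref{sec:chain}. We obtain an uncountable alternating chain, so $F_M$ has no program. Suppose that $M$ halts. Then $F_M$ has no model over an infinite universe, so all its alternating chains are finite. By Theorem~\ref{th:main}, it has a finite program. This proves undecidability.

In the second case, let such a program have $\ell$ symbols. Fix a model of $\psi_M$ of size $n\ge m$, and regard its relations as built in. The program is then equivalent to $H$ over that domain. Proposition~\ref{pr:lower}, with $b=1$, bounds $n$ by a computable function of $\ell$. A computable bound on $\ell$ would thus bound the running time of every halting machine, which is impossible.
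\end{proof}

\section{Conclusions}

Nested implications can always be removed from propositional theories, at polynomial cost if nested expressions remain available. In first-order theories they add expressive power, and uncountable alternating chains over countable domains are the only obstacle to removing them. Where that obstacle is present, the construction of~\cite{CF07} with one rule per countermodel already uses the least possible number of ground rules over some countable universe. Over finite domains, in the two settings of Section~\ref{sec:finite}, the normal form is recovered exactly when programs can count far enough.

These results concern replacement in arbitrary contexts without auxiliary predicates. They do not settle which first-order theories merely have the same answer sets as a program in their own signature. The rules that we construct need not be safe, and they nest aggregates inside quantifiers, so they are not direct input for current grounders. Finally, Theorem~\ref{th:count} allows arbitrary monotone aggregates but no order, whereas Theorem~\ref{th:ord} allows order but only cardinality constraints. We do not know whether, on ordered domains without number variables, some other monotone aggregate gives a normal form without being able to count.

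\end{document}
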